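# A (0.796 − ε)-approximation algorithm for the capacitated max-k-cut problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local search algorithm of Wu & Zhu (2014) for the capacitated max-k-cut problem has a worst case bound that tends to zero when the part sizes are very unequal. Pipage rounding guarantees 1/2. This note gives, for every fixed $\varepsilon>0$, a randomized polynomial time algorithm with expected ratio $0.796-\varepsilon$. The edge weights are nonnegative, and both $k$ and the capacities are arbitrary and part of the input. The ratio also slightly exceeds the bound 0.795 known for three equal parts.

Keywords: Approximation ratio; Gaussian rounding; max-k-cut problem; semidefinite programming.

## INTRODUCTION

In the capacitated max-k-cut problem of Gaur *et al.* (2008), the vertices of a weighted graph are distributed among $k$ parts, each with its own capacity. The aim is to maximize the weight of the edges joining different parts. When the capacities add up to the number of vertices, this is max-k-cut with given sizes of parts. When they are also equal, it is max-k-section.

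For two parts of linear size, Raghavendra & Tan (2012) obtained a ratio of about 0.858, and Makarychev *et al.* (2025) removed the restriction on the sizes. For max-k-section, Andersson (1999) obtained $1-1/k+\Omega(k^{-3})$. Katzelnick *et al.* (2023) obtained 0.795 for max-3-section by a computer-assisted proof. On the negative side, the problem contains max-3-cut. Under the Unique Games Conjecture it is therefore NP-hard to approximate within 0.8361 (Heilman, 2026).

Less is known for arbitrary capacities and $k\ge3$. The ratio $1-1/k$ announced by Gaur *et al.* (2008) relied on a local search that need not stop (Gaur *et al.*, 2011). Wu & Zhu (2014) repaired the search and proved the ratio
$$\frac{t(k-1)}{2(s-1)+t(k-1)},$$
where $t$ and $s$ are the smallest and largest part sizes. To my knowledge, the best published ratio that holds for all capacities is the 1/2 of Ageev & Sviridenko (2000).

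This note raises that ratio to $0.796-\varepsilon$. The algorithm is assembled largely from known parts. The conditioning is due to Raghavendra & Tan (2012), and threshold rounding in a random order of the parts is due to Katzelnick *et al.* (2023). The restriction to vertices of large degree follows Manurangsi (2019) and Makarychev *et al.* (2025).

The main new ingredient is an analysis of the rounding that is uniform in $k$. It bounds the probability that an edge is uncut by a sum with one term for each part. The analysis then reduces to an inequality in one variable, which is settled by one table with explicit interpolation errors.

## ROUNDING ALGORITHM

Let $G=(V,E)$ have $n$ vertices and nonnegative edge weights. The capacities are integers $S_1\ge\dots\ge S_k\ge1$ with sum at least $n$, and $OPT$ is the optimal value. Parts are also called colours, and $x_+=\max(x,0)$. Fix an integer $h\ge4$. As usual, numerical errors in solving semidefinite programs and in sampling are suppressed.

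**Merging.** If $k>h^2+h$, let $T=\sum_{i>h^2}S_i$. Replace the parts $i>h^2$ by $h$ new parts with capacities $\lfloor T/h\rfloor$ or $\lceil T/h\rceil$ summing to $T$. Until the last step, $k$ and the sorted capacities $S_i$ refer to the resulting instance. Its optimal value is $OPT'$.

**Relaxation.** Put $\eta=1/(8kh)$. Let $K_i$ consist of the $\min(n,S_i/\eta)$ vertices of largest weighted degree. For each choice of sizes $n_i\le S_i$ with sum $n$, solve the Lasserre relaxation of level $L+4$ for colourings $(C_u)_{u\in V}$ that use colour $i$ exactly $n_i$ times and only inside $K_i$. Keep the best solution. The constant $L$ depends only on $h$.

**Conditioning.** Let $\nu$ be the distribution that picks a uniform $i$ and then a uniform vertex of $K_i$. Choose $\ell$ uniformly from $\{0,\dots,L-1\}$. Draw $\ell$ vertices from $\nu$, sample their colours from the relaxation, and condition on these colours. Write $x_{uj}$ for the resulting probability that $C_u=j$.

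**Rounding.** Independently for each $j$, draw standard jointly Gaussian variables $(\xi^0_{uj})_{u\in V}$ having the correlations of the indicators of $C_u=j$. Put
$$\xi_{uj}=\theta_{uj}\xi^0_{uj}+\sqrt{1-\theta_{uj}^2}\,\zeta_{uj},\qquad \theta_{uj}=\big(4x_{uj}(1-x_{uj})\big)^{1/56},$$
where the $\zeta_{uj}$ are fresh independent standard Gaussians. Choose a uniformly random order $\prec$ of the colours, common to all vertices. Give $u$ the first colour $j$ for which
$$\Phi(\xi_{uj})\le x_{uj}\Big/\sum_{l\succeq j}x_{ul},$$
where $\Phi$ is the standard normal distribution function.

**Repair.** In each overfull part $i$, keep a uniformly random set of $S_i$ vertices. Put the removed vertices wherever there is room.

**Unmerging.** If parts were merged, empty the $h$ parts with least incident cut weight among the $h^2$ retained parts. Offer $S_{h^2+1}$ slots in each emptied part, together with all $T$ slots of the original parts $i>h^2$. Assign the vertices of the new parts to these slots by a uniformly random injection. Then put the displaced vertices wherever there is room.

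**Remark 1.** For every fixed order, the rounding gives $u$ the colour $j$ with probability exactly $x_{uj}$. The factor $\theta_{uj}$ serves to weaken positive correlations close to 1.

**Lemma 1.** We have $OPT'\ge(1-1/h)OPT$. Unmerging retains, in expectation, at least a fraction $1-3/h$ of the cut weight.

*Proof.* Take an optimal partition, and inject the vertices of its parts $i>h^2$ at random into the $T$ new slots. Two of them meet in one part with probability at most $(\lceil T/h\rceil-1)/(T-1)\le1/h$. This proves the first claim.

In unmerging, the emptied parts touch at most a fraction $2/h$ of the cut weight. No part owns more than a fraction $1/h$ of the offered slots. Hence every other cut edge is lost with probability at most $1/h$. ∎

**Lemma 2.** The merged instance has a feasible partition with $V_i\subseteq K_i$ for all $i$ and value at least $(1-1/h)OPT'$.

*Proof.* Start from an optimal partition and treat $i=k,\dots,1$ in turn. Suppose $u\in V_i\setminus K_i$, and let $F$ be the current value. At least $S_i/\eta-kS_i\ge S_i/(2\eta)$ vertices of $K_i$ lie in parts of index less than $i$. One of them, $v$, has incident cut weight $c\le4\eta F/S_i$.

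Exchange $u$ and $v$. The cut weight at $v$ becomes at least $\deg v-c$, so the new value is at least
$$F-\deg u-c+\deg v-c\ge(1-8\eta/S_i)F.$$
At most $S_i$ exchanges are needed for part $i$, and they do not affect parts of larger index. The total relative loss is at most $8k\eta=1/h$. ∎

**Theorem 1.** For fixed $h$, the algorithm returns a feasible partition in time polynomial in the input size. The exponent does not depend on $k$.

*Proof.* After merging there are at most $h^2+h$ parts. Thus polynomially many semidefinite programs of polynomial size are solved, and one of them is feasible by Lemma 2. The last two steps respect the capacities. They can be completed because the total capacity is at least $n$. ∎

## WORST CASE BOUND

**Theorem 2.** For nonnegative edge weights, every $k$, and all capacities with sum at least $n$, the value $ALG$ of the returned partition satisfies
$$\mathbb E[ALG]\ge(0.796-8/h)\,OPT.$$

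Put $\alpha=0.796$ and $\beta=1-\alpha=0.204$. The theorem rests on the following lemma, which is proved after it.

**Lemma 3.** If the conditioned relaxation gives $C_u=C_v$ probability $M$, then the rounding step separates $u$ and $v$ with probability at least $\alpha(1-M)$.

*Proof of Theorem 2.* Let $F$ be the cut weight after rounding. Conditioning preserves the objective in expectation, so Lemmas 2 and 3 give $\mathbb EF\ge\alpha(1-1/h)OPT'$. Let $N_i$ be the number of vertices receiving colour $i$. For every outcome of the conditioning and every order, $N_i$ has mean $n_i\le S_i$.

Let $c_j(u,v)$ be the covariance of the indicators of $C_u=j$ and $C_v=j$ in the conditioned relaxation. By the chain rule for entropy, the expected mutual information of $C_u$ and $C_v$, for independent $u,v\sim\nu$, is at most $(\ln k)/L$ (Raghavendra & Tan, 2012). By Pinsker's inequality, the expected average of $|c_j(u,v)|$ over $K_i^2$ tends to zero with $1/L$, at a rate depending only on $h$.

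For $u\ne v$, the correlation of $\xi_{uj}$ and $\xi_{vj}$ is at most $(4|c_j(u,v)|)^{1/28}$ in absolute value. Given the order, the probability that both vertices receive colour $i$ is a product of bivariate Gaussian quadrant probabilities. It therefore differs from $x_{ui}x_{vi}$ by at most $\sum_j(4|c_j(u,v)|)^{1/28}$. This bound also holds for $u=v$.

Since $|K_i|\le S_i/\eta$, Chebyshev's inequality lets us choose $L=L(h)$ so that
$$\Pr\big[N_i>(1+1/h)S_i\text{ for some }i\big]\le\eta^2/h.$$
Outside this event, the repair keeps each cut edge with probability at least $1-2/h$. It always keeps a cut edge with probability at least $\eta^2$, so $F\le OPT'/\eta^2$ always. The repaired partition thus has expected value at least $(1-2/h)(\mathbb EF-OPT'/h)$. Lemma 1 finishes the proof. ∎

We now prepare the proof of Lemma 3. Let $\Theta:[0,1]\to\mathbb R$ be the piecewise linear function with the values in Table 1. A *cell* is an interval between consecutive nodes.

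**Table 1.** The columns $\Psi$, $G^-$ and $G^+$ contain lower bounds. The column "err" contains an upper bound for the cell ending at $r$. These four quantities are given by closed formulas in the proofs of Lemmas 4 and 6.

| $r$ | $\Theta$ | $\Psi$ | $10^4$ err | $10^4G^-$ | $10^4G^+$ |
|---|---|---|---|---|---|
| 0 | 0 | | | 368 | |
| .01 | 0 | .0031 | | 336 | |
| .05 | .106 | .1068 | 1 | 227 | |
| .10 | .236 | .2365 | 1 | 131 | |
| .15 | .366 | .3668 | 2 | 71 | |
| .20 | .497 | .4979 | 2 | 40 | |
| .25 | .629 | .6302 | 3 | 30 | |
| .30 | .763 | .7642 | 3 | 36 | |
| .35 | .898 | .9002 | 4 | 50 | |
| .40 | 1.025 | 1.0279 | 13 | 54 | |
| .45 | 1.152 | 1.1552 | 19 | 54 | |
| .50 | 1.286 | 1.2895 | 22 | 57 | 245 |
| .55 | 1.428 | 1.4317 | 24 | 62 | 297 |
| .60 | 1.579 | 1.5830 | 27 | 68 | 313 |
| .65 | 1.741 | 1.7449 | 30 | 75 | 302 |
| .70 | 1.914 | 1.9193 | 35 | 78 | 267 |
| .75 | 2.103 | 2.1089 | 41 | 78 | 219 |
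| .80 | 2.310 | 2.3179 | 52 | 70 | 159 |
| .85 | 2.545 | 2.5533 | 72 | 58 | 101 |
| .88 | 2.707 | 2.7125 | 34 | 53 | 73 |
| .91 | 2.882 | 2.8915 | 48 | 41 | 45 |
| .94 | 3.079 | 3.1010 | 81 | 29 | 25 |
| .97 | 3.347 | 3.3695 | 211 | 61 | 54 |
| 1 | 3.600 | 4 | | 41 | 41 |

Put $b=2.04$. The following properties are checked cell by cell:

- $\Theta\le3.6r$ and $2\Theta(1-r^2)\le b$ everywhere.
- $\Theta\le2.6r$ on $[0,0.5]$.
- $\Theta\le2.64r$ and $0\le\Theta'\le3.02$ on $[0,0.6]$.
- $\Theta\ge2r$ for $r\ge0.05$, and $\Theta\ge2.5r$ for $r\ge0.25$.

For standard Gaussians $\xi,\xi'$ of correlation $\rho$, let $\Gamma_\rho(p,p')$ be the covariance of the events $\Phi(\xi)\le p$ and $\Phi(\xi')\le p'$. Write $\bar p=1-p$.

**Lemma 4.** Let $0<p,p'<1$.

(a) If $\rho\ge0$, then $\Gamma_\rho(p,p')\le\frac2\pi\arcsin\rho\cdot\sqrt{p\bar pp'\bar p'}$.

(b) Put $\hat r=r-(1-r)^2/112$, where $0<r\le1$. If $\hat r_+\le\rho\le r$ and $r\le\sqrt{pp'/(\bar p\bar p')}\le1/r$, then
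$$-\Gamma_{-\rho}(p,p')\ge\Theta(r)\,p\bar pp'\bar p'.$$

*Proof.* Let $\tau=\Phi^{-1}(p)$, $\tau'=\Phi^{-1}(p')$, $S=(\tau+\tau')/2$ and $D=(\tau-\tau')/2$. The derivative of $\Gamma_\rho$ in $\rho$ is the bivariate normal density. Hence
$$\Gamma_\rho(p,p')=\frac1{2\pi}\int_0^{\arcsin\rho}\exp\Big(-\frac{S^2}{1+\sin\varphi}-\frac{D^2}{1-\sin\varphi}\Big)d\varphi.\tag1$$

(a) The Gaussian noise operator is positive semidefinite, so by the Cauchy–Schwarz inequality we may take $p=p'$. Then the integrand in (1) is nondecreasing, and $\Gamma_1=p\bar p$. The claim follows.

(b) Define $e(\tau)$ by $4\Phi(\tau)\Phi(-\tau)=\exp(-\tau^2/2-e(\tau))$. Integrating the planar Gaussian density outside a square gives
$$\exp(-e(\tau))=\frac4\pi\int_0^{\pi/4}\exp\big(-\tfrac12\tau^2\tan^2\varphi\big)\,d\varphi.$$
So $e(0)=0$, and $e$ is increasing and concave as a function of $\tau^2$. Since $e(1.1)=0.1520\ldots$, we have $e(\tau)\ge\min(\tau^2,1.21)/8$.

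Also, $e\ge0$ says that $\ln(\Phi/(1-\Phi))$ has derivative at least $\sqrt{8/\pi}$. The hypothesis therefore gives
$$S^2\le\Lambda(r):=\tfrac\pi8\ln^2r.$$

By continuity, assume $r<1$. Let $\vartheta=\arcsin r$ and
$$J=\int_0^\vartheta\frac{\sin\varphi}{1-\sin\varphi}\,d\varphi=\sqrt{\frac{1+r}{1-r}}-1-\vartheta.$$
The integrand is increasing and convex, so $J/\vartheta\le r/(2(1-r))$. From (1) and $\exp x\ge1+x$,
$$\frac{-\Gamma_{-\rho}(p,p')}{p\bar pp'\bar p'}\ge\frac8\pi\arcsin\rho\cdot\Big(1+e(\tau)+e(\tau')-\frac{S^2J}{\vartheta}\Big).$$

If $\max(|\tau|,|\tau'|)>1.1$, the last factor is at least 1. Indeed, $\ln(1/r)\le(1-r)/\sqrt r$ gives $S^2J/\vartheta\le\frac\pi{16}\sqrt r\ln(1/r)<0.15$. Otherwise $e(\tau)+e(\tau')\ge S^2/4$. In both cases the quotient is at least
$$\Psi(r)=\tfrac8\pi\big(\arcsin\hat r-\Lambda(r)\tilde J(r)\big),\qquad\tilde J=(J-\vartheta/4)_+.$$

It remains to show $\Psi\ge\Theta$ on $[0.01,1]$, since $\Theta=0$ below $0.01$. The function $\hat r$ is concave, while $\Lambda$ and $\tilde J$ are convex. So on a cell $[r_1,r_2]$, the function $\Psi$ lies below its chord by at most
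$$\mathrm{err}=\frac8\pi\Big(\frac{(\hat r_2-\hat r_1)^2\,r_2}{8(1-r_2^2)^{3/2}}+\frac{(\Lambda(r_1)-\Lambda(r_2))(\tilde J(r_2)-\tilde J(r_1))}4\Big).$$
In Table 1, this is smaller than $\Psi-\Theta$ at both ends of each cell in $[0.01,0.97]$. On the last cell, $\Lambda\tilde J\le0.58(1-r)^{3/2}<0.0031$ and $\arcsin\hat r\ge1.325+4(r-0.97)$. Thus $\Psi\ge3.36+10(r-0.97)\ge\Theta$ there. ∎

Fix distinct vertices $u,v$, and write $x_j=x_{uj}$ and $y_j=x_{vj}$. Let $P$ be the probability that the rounding gives them the same colour. It depends continuously on the local distribution of $(C_u,C_v)$, so we may assume $0<x_j,y_j<1$. Put
$$a_j=x_jy_j,\qquad m_j=\frac{x_j+y_j}2,\qquad Q=\sum_ja_j,\qquad q_j=Q-a_j.$$

We drop the index when discussing one colour. Define $z\in(0,1)$, $R=1-z$ and $\omega\in(0,1]$ by
$$xy=\omega z^2,\qquad(1-x)(1-y)=\omega R^2.$$
Put $d=1-2z$ and $\sigma=\omega zR$. Then
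$$m=\omega z+\tfrac12(1-\omega),\qquad0\le q\le\omega R^2.\tag2$$

Let $\rho^0$ be the correlation of the two indicators of this colour in the relaxation. Then $M=Q+\sum_j\sigma_j\rho^0_j$, and the Gaussians have correlation $\rho=(4\sigma)^{1/28}\rho^0$. Since local probabilities are nonnegative,
$$-\rho^0\le r^*:=\min(z/R,R/z).$$

Call the colour *positive* if $\rho^0>0$, and then put $r=0$. Otherwise call it *negative*, and put $r=\omega^{1/28}|\rho^0|\le r^*$. For a negative colour, $|\rho|=r(4zR)^{1/28}$ and $4zR\ge4r/(1+r)^2$, so $\hat r\le|\rho|\le r$. Finally, put
$$\Theta=\Theta(r),\qquad\chi=1-rz/R,\qquad\delta=\Theta a,\qquad g=2\chi\Theta.$$
Note that $0\le g\le2\Theta(1-r^2)\le b$.

**Lemma 5.** We have $P-\alpha M\le\sum_jT_j$, where
$$T=\beta a+\gamma\sigma-\frac\delta3(\omega R^2+2q)-\frac a3W+\frac7{192}\Theta^2R^4\sigma,$$
$$W=q\Big[b(1-2m)-(b-g)\Big(1-m-\frac q{1-m}\Big)\Big].$$
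Here $\gamma=\alpha|\rho^0|$ for a negative colour, and $\gamma=\beta-0.17|d|$ for a positive colour.

*Proof.* For a fixed order, let $X_j=\sum_{l\succeq j}x_l$ and $Y_j=\sum_{l\succeq j}y_l$. The thresholds are $p_j=x_j/X_j$ and $p_j'=y_j/Y_j$.

*Positive colours.* Replace the positive correlations by zero, the earliest first. When $j$ is treated, both vertices reach $j$ with probability at most $X_jY_j$. By Lemma 4(a), the probability of equal colours decreases by at most
$$2X_jY_j\Gamma_{\rho_j}(p_j,p_j')\le\tfrac4\pi\arcsin\rho_j\cdot\sqrt{a_j(X_j-x_j)(Y_j-y_j)}.$$
By the Cauchy–Schwarz inequality, the mean of this over all orders is at most $\frac2\pi\sigma_j\arcsin\rho_j$.

Since $(4\sigma)^{1/28}\le1-d^2/28$, convexity of $\arcsin$ gives $\frac2\pi\arcsin\rho\le\rho^0(1-0.17|d|)$. After subtracting $\alpha\sigma\rho^0$, at most $\gamma\sigma$ remains. It now suffices to bound $Q-P$ from below when all $\rho_j\le0$.

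*An exact formula.* For $j$ not last, put $f_j=-\Gamma_{\rho_j}(p_j,p_j')/(\bar p_j\bar p_j')\in[0,1]$. Put $f_j=0$ for the last colour. Given the order, the probability of equal colours is
$$\sum_j\big(a_j-f_j(X_j-x_j)(Y_j-y_j)\big)\prod_{i\prec j}(1-f_i).$$
Expanding and telescoping, we obtain
$$Q-P=\sum_{l,l'}(1+\mathbf 1_{l=l'})\,x_ly_{l'}\;\mathbb E\Big[1-\prod_{j\prec l,\ j\prec l'}(1-f_j)\Big].\tag3$$

The quotient defining $f_j$ is nondecreasing in each threshold. Indeed, for $\rho\le0$, the probability $\Pr[\Phi(\xi')>p'\mid\Phi(\xi)>p]$ is nonincreasing in $p$. Lower the thresholds to
$$\frac{x_j}{1-\chi_j(1-X_j)}\quad\text{and}\quad\frac{y_j}{1-\chi_j(1-Y_j)}.$$
If $r_j>0$, the geometric mean of their odds lies between $z_j/R_j\ge r_j$ and $z_j/(R_j(1-\chi_j))=1/r_j$. Lemma 4(b) then gives, for $j$ not last,
$$f_j\ge\delta_j(1+2\chi_jZ_j),\qquad Z_j=\sum_{i\prec j}m_i.\tag4$$
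If $r_j=0$, this is trivial.

*Averaging.* For $0\le f_j'\le f_j$, we have $1-\prod(1-f_j)\ge\sum f_j'-\sum_{i\prec j}f_i'f_j'$. In (3), use $f_j'=\delta_j$ when $l\ne l'$, and the right side of (4) when $l=l'$.

Conditional on $i\prec j\prec l$, any further colour precedes $i$ with probability $1/4$ and precedes $j$ with probability $1/2$. Since $Z_j\le1$, the conditional mean of $(1+2Z_i)(1+2Z_j)$ is at most $1+2m_i+\frac52(1-m_i-m_j-m_l)$. Therefore
$$Q-P\ge\sum_j\frac{\delta_j}3(\omega_jR_j^2+2q_j)+\frac13\sum_{j\ne l}g_ja_ja_l(1-m_j-m_l)-I,\tag5$$
where
$$I=\sum_{i\ne j}\delta_i\delta_j\Big[\frac1{12}\sum_{l\ne l'}x_ly_{l'}+\frac{1+m_i+m_j}3\sum_la_l+\frac56\sum_{l\ne l'}a_lm_{l'}\Big].$$
All pairs are ordered, and $l,l'\notin\{i,j\}$ inside the bracket.

*The second sum in (5).* By symmetry,
$$\sum_{j\ne l}a_ja_l(1-m_j-m_l)=\sum_ja_jq_j(1-2m_j).$$
Since $a_l\le m_l^2$, the Cauchy–Schwarz inequality gives $\sum_{l\ne j}a_lm_l\ge q_j^2/(1-m_j)$. Writing $g_j=b-(b-g_j)$, we find that the second term of (5) is at least $\sum_ja_jW_j/3$.

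*The term $I$.* We have
$$2(a_lm_{l'}+a_{l'}m_l)\le x_ly_{l'}+x_{l'}y_l.$$
To see this, scale $x_l+x_{l'}$ and $y_l+y_{l'}$ up to 1; the difference of the two sides then becomes a square.

Put $X=1-x_i-x_j$ and $Y=1-y_i-y_j$. It follows that the bracket in $I$ is at most $\frac13XY\max(2-\sqrt{XY},\frac32)$. This expression increases with $XY$. Moreover,
$$\sqrt{XY}\le\sqrt{\omega_i\omega_j}\,(R_iR_j-z_iz_j)\le U:=1-z_i-z_j.$$

Let $N=z_iz_j\le(1-U)^2/4$, so that $R_iR_j=U+N$. We claim that
$$NU^2\max(2-U,\tfrac32)\le\tfrac7{64}(U+N)^2.$$
For $U\le1/4$, this follows from $4UN\le(U+N)^2$. For $U\ge1/4$, the worst case is $N=(1-U)^2/4$, and it follows from $U(1-U)/(1+U)^2\le1/8$. Hence
$$I\le\frac7{192}\sum_{i\ne j}\omega_iz_i\,\omega_jz_j\,(\Theta_iR_i^2)(\Theta_jR_j^2)\le\frac7{192}\sum_j\Theta_j^2R_j^4\,\omega_jz_j\sum_{i\ne j}\omega_iz_i.$$
Finally, $\sum_{i\ne j}\omega_iz_i\le\sum_{i\ne j}\sqrt{x_iy_i}\le R_j$. ∎

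We shall bound $T$ by a linear function of $m$ and $a$, with coefficients
$$\mu=\mu(Q)=\max\{1.185-2.1Q,\ 0.34(1-Q)\},\qquad\lambda=\beta-\mu Q.$$
The two branches meet at $Q_0=0.4801\ldots$. Minimizing the relevant quadratics gives
$$\mu Q\le0.168,\qquad\lambda/2\ge0.011+0.0252\,Q.\tag6$$
Define also
$$c_0=(\beta-\alpha r)R+\frac{\Theta zR^2}3-\frac7{192}\Theta^2R^5,\qquad c_1=\frac z3(2\Theta+gR-bz),\qquad c_2=\frac{z(b-g)}{3R}.$$

**Lemma 6.** Let $0<z\le2/3$ and $\min(0.6,r^*)\le r\le r^*$. For every real $q$ with $Q=z^2+q\in[0,1]$,
$$H(q):=c_0+c_1q+c_2q_+^2+\mu(Q)(z-Q)\ge0.$$

*Proof.* The hypothesis gives $\Theta\ge2z$ for $0.05\le z\le3/8$. It gives $\Theta\ge1.57$ for $3/8\le z\le5/8$, and $\Theta\ge1.28$ for $5/8\le z\le2/3$.

*Reduction to $0\le q\le3R^2/4$ and $Q\le Q_0$.* From $\Theta\le3.6r$ and $r\le r^*$ we get
$$c_1\le2.4\min(z,R)-0.68z^2\le1.185+2.1zd.$$
Hence $H'\le0$ for $q<0$. We shall also use
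$$c_1+2c_2q\ge\tfrac z3(2\Theta+bd)\qquad\text{whenever }2q\ge R^2.\tag7$$

Suppose $Q>Q_0$. If $z\le0.05$, then $H\ge0.153-0.002-0.085>0$. If $0.05\le z\le5/8$, then (7) applies, and
$$H'\ge z(\tfrac23\Theta+0.68d-0.34)-0.014\ge0.33z-0.014>0.$$
If $z\ge5/8$, then $H'\ge z(\frac23\Theta-0.68z-0.34)-0.014>0$. So we may assume $Q\le Q_0$.

Suppose now that $q>3R^2/4$. Then $z<5/8$, and (7) gives
$$H'\ge\tfrac z3(2\Theta+bd)-(8.4z-7.35z^2-1.965).$$
The subtracted term is negative for $z\le0.32$. On $[0.32,3/8]$ it is at most $0.16$, while the first term is at least $0.21$. On $[3/8,5/8]$ the corresponding bounds are $0.44$ and $0.45$. So $H'>0$, and the reduction is complete.

*Reduction to two curves.* Write $q=AR^2$ with $0\le A\le3/4$, and put $\kappa=\Theta zR$. On the first branch of $\mu$, the quotient $H/R$ equals
$$G=\beta-\alpha r+\frac{1+2A}3\kappa+\frac23A(1-A)\kappa(R-rz)-\frac7{192}(\Theta R^2)^2+G_0,$$
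$$G_0=\big(0.68AzR-1.185+2.1(z^2+AR^2)\big)(AR-z).$$
We prove $G\ge0$ for all $A\in[0,3/4]$. From now on, primes denote derivatives in $z$ at fixed $A$. We have
$$G_0''=(12.6+11.24A)(AR-z)-1.36A(1+A)d\le21.1\,(0.75-1.75z)_+.\tag8$$

If $r\ge0.6$ is fixed, then $z$ ranges over $[r/(1+r),1/(1+r)]\subseteq[3/8,5/8]$. On this interval,
$$G''\le-\tfrac23\Theta(1+2A)+\tfrac43\Theta A(1-A)(1+r)(-d)_++G_0''.$$
For $z\ge1/2$, the middle term is at most $\Theta/6$ and $G_0''\le0$. For $z<1/2$, the middle term vanishes and $G_0''\le2$. In the latter case $G_0''>0$ requires $A>0.6$, and then the first term is below $-2.3$.

So $G$ is concave in $z$, and it suffices to treat $r=r^*$. This leaves the lower curve $z=r/(1+r)$ with $0\le r\le1$, and the upper curve $z=1/(1+r)$ with $0.5\le r\le1$.

*The nodes.* The minimum of $G$ over all real $A$ is
$$\frac1R\Big[c_0+(1.185-2.1z^2)zR-\frac{(1.185+2.1zd-c_1)^2}{4(2.1+c_2)}\Big].$$
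Table 1 lists this quantity as $G^-$ on the lower curve and as $G^+$ on the upper curve.

*Between the nodes.* On a cell, write $\Theta=k_1r-k_0$. Along either curve, $r$ is convex in $z$, and $\kappa''=2(k_0+k_1)\ge0$.

On the lower curve, $R-rz=1-r$ and $(\kappa(1-r))''\le\kappa''$. Also $\Theta R^2\le0.9$ and $(\Theta R^2)''=-\kappa''$ there. On the upper curve, $R-rz=0$, and $\Theta R^2$ is nonnegative and convex. With (8), we get on both curves
$$G''\le2.14(k_0+k_1)+21.1\,(0.75-1.75z)_+.$$

On a cell of length $\Delta z$, the function $G$ lies below its chord by at most $(\Delta z)^2/8$ times the maximum of this bound. This error is less than $0.005$ on the cells in $r\le0.15$. It is less than $0.003$ on the cell $[0.15,0.2]$, and less than $0.0022$ on every other cell. In each case it is smaller than both tabulated end values. ∎

**Lemma 7.** Every colour satisfies $T\le\lambda m+\mu a$.

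*Proof.* We first note that
$$W\ge q\big[bd-(b-g)(R-q/R)\big]-b(1-\omega)d_+q.\tag9$$
Indeed, $1-2m=\omega d$ by (2). If $z\le1/2$, then $1-m\le R$, which gives (9). If $z>1/2$, then $1-m=R+(1-\omega)|d|/2$, and (9) follows from $q\le R(1-m)$.

Put $c_3=0.68z^2d_+\le0.0252$ and $Q'=z^2+q\ge Q$.

*Positive colours.* Here $\Theta=g=0$. By (2) and (9),
$$\lambda m+\mu a-T\ge\omega z\Big[0.17|d|R+\mu(z-Q)-0.68\frac{zq}R(z-Q')\Big]+(1-\omega)\Big(\frac\lambda2-c_3Q\Big).$$
The last term is nonnegative by (6). If $Q'\le z$, the bracket is nonnegative too, since $0.68zq/R\le0.68\sigma\le0.34(1-Q)\le\mu$.

If $Q'>z$, then $d>0$, and it suffices to prove $\mu(Q-z)\le0.17dR$. For $Q\ge1/2$, this follows from $\mu\le0.17$ and $Q-z\le dR$. For $Q\le1/2$, it reads
$$0.34z^2-(0.51-\mu)z+0.17-\mu Q\ge0.$$
This is clear from (6) when $\mu\ge0.51$. Otherwise it follows from
$$(0.51-\mu)^2+1.36\mu Q\le0.2312.$$
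On the first branch of $\mu$, the left side is convex in $Q$ and below $0.227$ at both ends of the range. On the second branch, it increases to $0.2312$ at $Q=1/2$.

*Negative colours.* Since $\omega(1-\omega^{1/28})\le(1-\omega)/28$,
$$\gamma\sigma\le\alpha r\sigma+0.0285(1-\omega)\min(z,R)^2.$$
By (2) and (9), the difference $\lambda m+\mu a-T$ is therefore at least
$$\omega z\big[c_0+c_1q+c_2q^2+\mu(z-Q)\big]+(1-\omega)\Big[\frac\lambda2-\frac{\omega\Theta z^2R^2}3-\omega c_3q-0.0285\min(z,R)^2\Big].\tag{10}$$

We have $\partial g/\partial r\le2\Theta'(r)$ and $q+q(R-q/R)\le R^2$. So for $r\le\min(0.6,r^*)$, the derivative of (10) in $r$ is at most $\omega zR(3.02zR-\alpha)<0$. We may thus assume $r\ge\min(0.6,r^*)$.

*The case $z\le2/3$.* Since $q=(Q-z^2)+(1-\omega)z^2$, Lemma 6 shows that the first bracket in (10) is at least $(1-\omega)c_1z^2$. Also $\omega q\le Q+(1-2\omega)z^2$. Put $B=\Theta z^2R^2/3-c_1z^3-c_3z^2$. By (6), it suffices to prove
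$$\max(B,c_3z^2)+0.0285\min(z,R)^2\le0.011.\tag{11}$$
The term $c_3z^2\le0.0035$ satisfies this bound.

If $z\ge1/2$, then $B\le\frac13z^4\big(\Theta(R^2/z^2-2)+bz\big)\le0$, by the lower bounds on $\Theta$ in the proof of Lemma 6. If $z\le1/2$, put $\varrho=z/R$. Since $\chi R\ge1-\varrho$,
$$B\le\frac{z^2R^2}3\big[\Theta(1-4\varrho^2+2\varrho^3)+b\varrho^2(3z-1)\big].$$
There are three ranges.

- For $\varrho\le0.5$, we get $B\le\frac{2.6}3\varrho^2(1-3\varrho^2)\frac{\varrho}{(1+\varrho)^4}\le\frac{2.6}3\cdot\frac1{12}\cdot\frac{27}{256}<0.0077$, and $z\le1/3$.
- For $0.5\le\varrho\le0.6$, the bracket is at most $6.6\varrho(0.6-\varrho)+0.92(\varrho-0.5)\le0.33$. So $B<0.0061$, and $z\le3/8$.
- For $\varrho\ge0.6$, the bracket is at most $-3.14(\varrho-0.6)+0.1+2.4(\varrho-0.6)\le0.1$. So $B<0.0021$.

In each range (11) holds.

*The case $z\ge2/3$.* Now $r=R/z\le1/2$, $g=0$ and $Q\le Q'\le z$. Since $1-Q'\ge2zR$,
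$$\mu(z-Q)\ge0.34(1-Q')(z-Q')+0.68(1-\omega)z^3R.$$
The last term pays for the term $\omega\Theta z^2R^2/3$ in (10), and $\lambda/2\ge0.0285R^2$. With $A=q/R^2\in[0,1]$, it remains to prove
$$\beta-\alpha r-\frac7{192}\Theta^2R^4+\frac{1+2A}3\Theta zR+0.34R(1+z)(1-A)(z-AR)\ge0.$$
Here $\frac7{192}\Theta^2R^4<0.001$, which settles the case $r\le0.25$.

For $r\ge0.25$, use $\Theta zR\ge2.5R^2$, $r\le1.5R$ and $(1-A)(z-AR)\ge z-A$. The resulting lower bound is linear in $A$. At $A=0$ it is at least $0.203-0.82R+0.83R^2$, and at $A=1$ it is at least $0.203-1.194R+1.88R^2$. Both are positive for $R\le1/3$. ∎

*Proof of Lemma 3.* We have $\sum_jm_j=1$ and $\sum_ja_j=Q$. Lemmas 5 and 7 give
$$P-\alpha M\le\lambda+\mu Q=1-\alpha,$$
which is $1-P\ge\alpha(1-M)$. ∎

When there are many parts of similar size, the bound of Wu & Zhu (2014) exceeds 0.796. That range is covered by the standard random partition.

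**Corollary 1.** Fix $\varepsilon>0$. Let $t$ and $s$ be the smallest and largest sizes in a given feasible partition into $k\ge2$ nonempty parts. For nonnegative weights, a randomized polynomial time algorithm attains the expected ratio
$$\max\Big\{0.796-\varepsilon,\ \frac{t(k-1)}{(s-1)+t(k-1)}\Big\}.$$

*Proof.* A uniformly random partition with the given sizes leaves an edge uncut with probability at most $(s-1)/(n-1)$, and $n\ge s+t(k-1)$. Return the better of this partition and the one from Theorem 2 with $h\ge8/\varepsilon$. ∎

**Corollary 2.** For every fixed $\varepsilon>0$ and nonnegative weights, max-k-cut with given sizes of parts has a randomized polynomial time algorithm with expected ratio $0.796-\varepsilon$. This includes max-3-section and max-4-section.

*Proof.* When the capacities add up to $n$, every feasible partition fills all parts exactly. ∎

For $k=2$, the ratios quoted in the introduction remain better than Theorem 2. The algorithm here is randomized, unlike that of Wu & Zhu (2014), and its running time has a large exponent depending on $\varepsilon$. The constant 0.796 is not claimed to be optimal, even for this rounding. Closing the gap to the conditional upper bound 0.8361 is left open.

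## REFERENCES

Ageev, A. A. & Sviridenko, M. I. 2000. An approximation algorithm for hypergraph max k-cut with given sizes of parts. Lecture Notes in Computer Science **1879**: 32-41.

Andersson, G. 1999. An approximation algorithm for max p-section. Lecture Notes in Computer Science **1563**: 237-247.

Gaur, D. R., Krishnamurti, R. & Kohli, R. 2008. The capacitated max k-cut problem. Mathematical Programming **115**(1): 65-72.

Gaur, D. R., Krishnamurti, R. & Kohli, R. 2011. Erratum to: The capacitated max k-cut problem. Mathematical Programming **126**(1): 191.

Heilman, S. 2026. Sharp hardness for MAX-3-CUT and Quantum MAX-CUT. arXiv:2608.00333.

Katzelnick, D., Pillai, A., Schwartz, R. & Singh, M. 2023. An improved approximation algorithm for the Max-3-Section problem. 31st Annual European Symposium on Algorithms: 69:1-69:17.

Makarychev, Y., Pittu, M. R. & Vakilian, A. 2025. Max-Cut with multiple cardinality constraints. arXiv:2507.12607.

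Manurangsi, P. 2019. A note on Max k-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. 2nd Symposium on Simplicity in Algorithms; arXiv:1810.03792.

Raghavendra, P. & Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. 23rd ACM-SIAM Symposium on Discrete Algorithms: 373-387.

Wu, J. & Zhu, W. 2014. On a local search algorithm for the capacitated max-k-cut problem. Kuwait Journal of Science **41**(3): 129-138.
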